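\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Wn}{W^{\mathrm{near}}}
\newcommand{\Wp}{W^{\mathrm{pass}}}
\newcommand{\Ws}{W^{\mathrm{stop}}}

\title{Markup Tests on a Tree: Optimal Regret for Nonstochastic Pricing with Finitely Many Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sale of identical items at posted prices is considered when an oblivious adversary chooses the buyers' valuations in $[0,1]$ and the seller learns only whether each offer is accepted. Regret is measured against the revenue $\OPT\le T$ of the best fixed price over $T$ rounds. Cesa-Bianchi, Cesari and Perchet (2019) asked whether regret of order $\sqrt{KT}$ is possible in this nonstochastic setting when the valuations take $K$ unknown values. We show that it is. The policy grows binary trees of price intervals, and each interval runs a sequential test, at a constant confidence level, of whether its price can be raised without losing sales. Away from the valuations, these markups earn more than the interval costs to learn about. Without knowing $K$, $T$ or $\OPT$, the policy has expected regret $O(\min\{\sqrt{K\,\OPT},\OPT^{2/3}\})$, with no logarithmic factor. The minimax regret is therefore $\Theta(\min\{\sqrt{KT},T^{2/3}\})$ for all $K\ge2$. The guarantee extends to clustered valuations and tolerates outliers.
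\end{abstract}

\section{Introduction}

\subsection{Nonstochastic Dynamic Pricing}

In dynamic pricing, a seller with unlimited supply meets one buyer in each round $t$. The seller posts a price $p_t$ and earns
\[
p_t\,\1\{V_t\ge p_t\},
\]
where $V_t\in[0,1]$ is the buyer's private valuation. Only the outcome of the offer is revealed. The regret is the expected shortfall of the seller's revenue from $\OPT$, the revenue of the best fixed price in hindsight.

The nonstochastic version of the problem places no statistical model on $V_1,\dots,V_T$. Kleinberg and Leighton~\cite{KL} showed that an adversarial bandit algorithm on a uniform grid of prices has regret $\tilde O(T^{2/3})$, and that $\Omega(T^{2/3})$ is unavoidable. Using the bandit algorithm of~\cite{AB} removes the logarithmic factor.

The lower bound needs a number of distinct valuations that grows with $T$. Many markets instead consist of a few segments, such as students, households and firms. The willingness to pay of each segment is stable but unknown, while the mix of segments changes unpredictably over time.

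\subsection{Finitely Many Valuations}

Cesa-Bianchi, Cesari and Perchet~\cite{CCP} studied the case where the valuations take $K$ unknown values. For i.i.d.\ buyers they proved a lower bound of order $\sqrt{KT}$ when $T\ge K^3$, and an upper bound of $\tilde O(\sqrt{KT})$ plus a term depending on the locations of the values. Bacchiocchi et al.~\cite{BCMG} removed that term, again for i.i.d.\ buyers.

For nonstochastic buyers, \cite{CCP} obtained $O(\sqrt T)$ regret when $K=2$ and the larger value is known. They left open whether $\sqrt{KT}$ regret is possible for $K\ge2$ unknown values.

The difficulty is that the useful prices must be located while the demand curve is changing. The stochastic policies estimate the demand at a price and then discard intervals permanently. Against an arbitrary sequence, a discarded interval may turn out to contain the best price, and a value may first appear late in the horizon.

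\subsection{MTT: an Adaptive and Order-Optimal Approach}

We answer the question with a policy called Markup Tests on a Tree (MTT). Table~\ref{tab} compares it with earlier results. Its regret matches the lower bound up to an absolute constant, so it also removes the logarithmic factors from the distribution-free i.i.d.\ bounds of~\cite{CCP,BCMG}. It needs neither $K$ nor $T$, and its guarantee scales with $\OPT$, which can be far smaller than $T$.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|}
\hline
 & Buyers & Regret order\\
\hline
Uniform grid~\cite{KL,AB} & nonstochastic & $T^{2/3}$\\
\cite{CCP} & nonstochastic, $K=2$, larger value known & $\sqrt T$\\
\cite{BCMG} & i.i.d. & $\sqrt{KT}\,\mathrm{polylog}\,T$\\
\hline
MTT & nonstochastic & $\min\{\sqrt{K\,\OPT},\OPT^{2/3}\}$\\
\hline
Lower bound~\cite{KL,CCP} & i.i.d. & $\min\{\sqrt{KT},T^{2/3}\}$\\
\hline
\end{tabular}
\caption{Regret with $K\ge2$ distinct valuations. Note that $\OPT\le T$.}\label{tab}
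\end{table}

MTT maintains a partition of the prices into intervals and splits an interval once it has made enough sales. A bandit rule chooses among the intervals. It charges the buyer the left endpoint of the chosen interval and optimistically credits the interval with its right endpoint. Each interval thus has a cost, due to rounding and to exploration. Against an adversary, it is hard to control which intervals are split.

Our approach does not need such control. Each interval tests whether its price can be raised by a fixed multiple of its length. If a valuation lies in the way and too many sales are lost, the test stops at a small cost. If none does, every buyer who would accept the base price also accepts the markup, and the extra revenue exceeds the cost of the interval and its children. Only intervals close to a valuation contribute to the regret, and a deterministic count bounds their cost.

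A constant error probability suffices for the tests, because the work caused by false alarms shrinks geometrically from one generation of tests to the next. No union bound is taken over the tree or over time.

\subsection{Other Related Work}

The closest policy for nonstochastic rewards is the adversarial zooming algorithm of Podimata and Slivkins~\cite{PS}, which also refines a partition adaptively and applies to pricing. Its regret is $\tilde O(T^{(z+1)/(z+2)})$, where the dimension $z$ measures the set of prices that are nearly optimal at some time. Few valuations keep this set small as long as the best revenue per round stays bounded away from zero. The bound is then $\sqrt T$ up to factors depending on $K$ and $\log T$. It does not give this rate for all $K$-valued sequences. For example, if the first $T/2$ valuations are zero, every price is optimal at time $T/2$ and the bound reverts to $\tilde O(T^{2/3})$.

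Guarantees relative to $\OPT$ are standard for online auctions. For valuations in $[1,h]$, Blum et al.~\cite{BKRW} obtained a constant fraction of $\OPT$ by posted prices with additive loss $O(h\log h\log\log h)$. Blum and Hartline~\cite{BH} reduced the loss to $O(h\log\log h)$, and Bubeck et al.~\cite{BDHN} gave multi-scale refinements. Our result gives loss $O(h)$. A different robustness question, with a single valuation and corrupted feedback, is studied in~\cite{KSCM}.

Several of our ingredients are borrowed. The selection rule is an implicitly normalized forecaster~\cite{AB}, with a potential that interpolates between the polynomial one of~\cite{AB} and the log-barrier~\cite{FLLST}. Splitting an interval after enough use is the principle of zooming~\cite{KSU}, and the logarithm in our splitting rule resembles the one in MOSS~\cite{AB}. Exploring high prices more often than low ones follows~\cite{BH}. Constant-confidence tests on a search tree go back to Feige et al.~\cite{FRPU}, and Vakili, Salgia and Zhao~\cite{VSZ} run sequential tests of this kind on an infinite interval tree. In those works the tests steer a search. Here they collect revenue that pays for it.

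\section{Problem Formulation}

A sequence $V_1,\dots,V_T\in[0,1]$ is fixed in advance. Write $Y_t(p)=\1\{V_t\ge p\}$. In round $t$, a policy chooses $p_t\in[0,1]$ from its past observations and its own randomness, and observes $Y_t(p_t)$. Define
\[
\OPT=\max_{p\in[0,1]}\sum_{t=1}^T pY_t(p),\qquad
\Rev=\sum_{t=1}^T p_tY_t(p_t),\qquad
R(T)=\OPT-\E[\Rev].
\]
Random valuations that do not depend on the seller's actions are covered by conditioning on them. All logarithms are natural.

\subsection{Valuation Characteristics}

Let $N\ge1$ be an integer and let $\epsilon,M\ge0$. The sequence is \emph{$(N,\epsilon,M)$-clustered} if there is a set $\V$, the union of $N$ closed intervals of length at most $\epsilon$, such that
\begin{equation}\label{eq:cluster}
\sum_{t=1}^T V_t\,\1\{V_t\notin\V\}\le M.
\end{equation}
In particular, $M$ may be taken to be the number of buyers outside $\V$. A sequence with $K$ distinct values is $(K,0,0)$-clustered, and every sequence is $(N,1/N,0)$-clustered for every $N$. The policy is given none of $N,\epsilon,M,\V$ and $T$.

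\section{Markup Tests on a Tree}

For each $s\in\{\frac12,\frac14,\frac18,\dots\}$, the interval $(s,2s]$ is the root of an infinite binary tree in which the children of a node are its two halves. The roots partition $(0,1]$. A node $I=(a_I,b_I]$ at depth $l_I\ge0$ below the root $(s,2s]$ has \emph{scale} $s_I=s$ and \emph{weight} $w_I=s_I2^{l_I}$. Thus
\begin{equation}\label{eq:node}
s_I\le a_I<b_I\le 2s_I\le1,\qquad b_I-a_I=s_I2^{-l_I}.
\end{equation}

MTT runs in phases with budgets $B=1,4,16,\dots$ and starts afresh in each. Within a phase we write $\tau=400B$. Figure~\ref{fig} specifies one round, and its components are described next.

\subsection{The Selection of a Node}

The \emph{active} nodes always partition $(0,1]$, and each has a \emph{score} $S_I$. At the start of a phase, the active nodes are the roots and all scores are zero. In each round, the active node $I$ is drawn with probability
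\begin{equation}\label{eq:q}
q_I=\frac{16\,s_I\,\tau}{G_I\,(G_I+\tau2^{-l_I})},\qquad G_I=\lambda-S_I,
\end{equation}
where $\lambda>\max_I S_I$ is chosen so that $\sum_Iq_I=1$.

All but finitely many active nodes are roots with score zero, and their scales have a finite sum. So $\sum_Iq_I$ reduces to finitely many terms. It decreases continuously from $\infty$ to $0$ in $\lambda$, and hence $\lambda$ exists and is unique.

After the draw, a fair coin is tossed. On heads, the price is $a_I$, and a sale in such a round is called a \emph{recorded sale}. Only recorded sales affect the scores and the tree.

\subsection{The Local Sequential Test}

The life of a node $I$ is divided into \emph{epochs}. An epoch is completed by its $4^{l_I}$-th recorded sale at $I$, and it has weight $w_I$. Each epoch starts a new test, which compares $a_I$ with the marked-up price
\[
a_I^+=\min\{1,\;a_I+700\,(b_I-a_I)\}.
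\]
While the test is running, the price on tails is $a_I^+$. The statistic $Z_I$ starts at zero and counts sales on heads minus sales on tails. If $Z_I$ reaches $4\cdot2^{l_I}$, the test stops, and the node uses $a_I$ on both sides of the coin for the rest of the epoch.

\subsection{The Growth of the Tree}

A phase keeps a \emph{volume} $P$, the sum of the scales of its recorded sales. For each depth $l$ it also keeps $W_l$, the total weight of the epochs completed at depth $l$ in all the trees. These counters start at zero. The volume decides when the phase ends. The counter $W_l$ decides when a node at depth $l$ is split, and it is subtracted from the score that the children inherit.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.93\textwidth}{
\begin{enumerate}
\item Draw an active node $I$ from~\eqref{eq:q}, let $l=l_I$, and toss a fair coin.
\item If the coin is tails and the test of $I$ is running, post $a_I^+$. Otherwise post $a_I$. If there is no sale, end the round.
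\item If the test is running, add $1$ to $Z_I$ on heads and $-1$ on tails. Stop the test if $Z_I=4\cdot2^l$.
\item If the coin is tails, end the round. Otherwise add $2b_I/q_I$ to $S_I$ and add $s_I$ to $P$.
\item If this recorded sale completes the $e$-th epoch of $I$, add $w_I$ to $W_l$. If then
\begin{equation}\label{eq:split}
e\ge\log\bigl(1+\tau2^{-l}/W_l\bigr),
\end{equation}
replace $I$ by its two children, each of which gets score $S_I-W_l$ and starts its first epoch. If~\eqref{eq:split} fails, start the next epoch of $I$.
\item If $P\ge B$, end the phase. The next round starts a phase with budget $4B$.
\end{enumerate}}}
\caption{One round of MTT.}\label{fig}
\end{figure}

\section{Regret Analysis}

We bound in turn the cost of the selection rule, the revenue of the tests, and the work done close to the valuations. Lemmas~\ref{lem:score}--\ref{lem:near} concern a single phase, cut off after round $T$ if it has not ended by then. In these lemmas, sums over $t$ range over the rounds of the phase, and expectations are conditional on the history before it.

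Let $I_t$ be the node drawn in round $t$, and let $\chi_t$ indicate a recorded sale. Let $W=\sum_lW_l$, and let $X$ be the total weight of all epochs started in the phase. We use two counting facts:
\begin{equation}\label{eq:count}
W\le\sum_l2^lW_l\le P\le2B,\qquad W\le X\le1+4W.
\end{equation}
For the first, a completed epoch of $I$ adds $s_I4^{l_I}=2^{l_I}w_I$ to the volume, and the volume exceeds $B$ by at most $1/2$. For the second, the roots have total weight $1$, and a completed epoch of weight $w$ starts either one epoch of weight $w$ or two of weight $2w$.

\subsection{The Cost of the Selection Rule}

For $p\in(0,1]$, let $\hat r_t(p)$ be the amount added in Step~4 of round $t$ to the score of the active node $I$ that contains $p$. Given the history before round $t$, its mean is
\begin{equation}\label{eq:optimism}
\frac{q_I}{2}\cdot\frac{2b_I}{q_I}\,Y_t(a_I)=b_IY_t(a_I)\ge pY_t(p).
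\end{equation}

\begin{lemma}\label{lem:score}
On every sample path and for every $p\in(0,1]$,
\[
\sum_t\hat r_t(p)\le\sum_t2a_{I_t}\chi_t+8\sqrt\tau+77X.
\]
\end{lemma}

\emph{Proof:} See Appendix~A.

The sum on the right has the same mean as the revenue from always posting $a_{I_t}$. So each epoch costs a constant multiple of its weight. Subtracting $W_l$ at a split is what keeps logarithms out of this bound. It makes every new node cheap to introduce, while a fixed price $p$ pays for it only once per depth.

\subsection{The Revenue of the Local Sequential Test}

Fix a set $\V$ as in~\eqref{eq:cluster}. Call a node $I$ \emph{near} if $[a_I,\,a_I+700\cdot2^{-l_I}]$ meets $\V\cup\{1\}$, and \emph{far} otherwise. Divide the weight of the completed epochs as
\begin{equation}\label{eq:parts}
W=\Wn+\Wp+\Ws.
\end{equation}
Here $\Wn$ comes from near nodes, $\Wp$ from epochs of far nodes whose test never stopped, and $\Ws$ from epochs of far nodes whose test stopped. Let $M_B=\sum_tV_t\1\{V_t\notin\V\}$ be the total value of the outliers in the phase.

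\begin{lemma}\label{lem:test}
The tests satisfy
\begin{align}
\E\Bigl[\sum_t\bigl(p_tY_t(p_t)-2a_{I_t}\chi_t\bigr)\Bigr]&\ge696\,\E[\Wp]-8\,\E[X],\label{eq:gain}\\
\E[\Ws]&\le\tfrac18\,\E[X]+\E[M_B].\label{eq:alarm}
\end{align}
\end{lemma}

\emph{Proof:} See Appendix~B.

By~\eqref{eq:count}, a completed epoch starts at most four times its own weight. The factor $1/8$ in~\eqref{eq:alarm} therefore means that chance alarms account for at most half of $\E[X]$. The work started by passed tests is paid for by~\eqref{eq:gain}. Apart from outliers, this leaves only the near nodes.

\subsection{The Work Near the Valuations}

\begin{lemma}\label{lem:near}
On every sample path, $\Wn\le7500\sqrt{NB}+4\epsilon B$.
\end{lemma}

\emph{Proof:} See Appendix~C.

At small depths, the splitting rule limits the number of epochs of a near node. At large depths, the budget limits the total weight of all epochs. Both bounds decay geometrically away from a critical depth.

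\subsection{The Cumulative Regret}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every $T$ and every $(N,\epsilon,M)$-clustered sequence, the regret of MTT satisfies
\[
R(T)\le C\bigl(\sqrt{N\,\OPT}+\epsilon\,\OPT+M\bigr).
\]
In particular:
\begin{itemize}
\item for sequences with at most $K$ distinct values, $R(T)\le C\sqrt{K\,\OPT}\le C\sqrt{KT}$;
\item for all sequences, $R(T)\le3C\,\OPT^{2/3}\le 3C\,T^{2/3}$.
\end{itemize}
\end{theorem}

\emph{Proof:} See Appendix~D.

The proof gives $C=3\cdot10^7$, and we have not tried to reduce it. Since MTT takes no input parameters, the bound holds for all valid triples $(N,\epsilon,M)$ at once. For example, the $O(\sqrt{KT})$ rate persists if each of the $K$ values is spread over an interval of length $\sqrt{K/T}$ and $\sqrt{KT}$ of the buyers are arbitrary.

\begin{theorem}\label{thm:minimax}
For all $K\ge2$ and $T\ge1$, the minimax regret over sequences with at most $K$ distinct values is $\Theta(\min\{\sqrt{KT},T^{2/3}\})$.
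\end{theorem}

\emph{Proof:} The upper bound is Theorem~\ref{thm:main}. The lower bound is essentially that of~\cite{KL,CCP}. Appendix~E gives a short proof covering all $K$ and $T$.

\section{Applications}

\subsection{Multiplicative Revenue Guarantees}

\begin{corollary}
Let the valuations lie in $[0,h]$, with $h$ known, and take $K$ distinct values. Then MTT, with prices scaled by $h$, satisfies for all $\delta\in(0,1]$ simultaneously
\[
\E[\Rev]\ge(1-\delta)\,\OPT-O\bigl(h\min\{K/\delta,\;1/\delta^2\}\bigr).
\]
\end{corollary}

\begin{proof}
Rescale to $h=1$ and apply Theorem~\ref{thm:main}, using $C\sqrt{Kx}\le\delta x+C^2K/\delta$ and $3Cx^{2/3}\le\delta x+(3C)^3/\delta^2$.
\end{proof}

For constant $\delta$ the additive loss is $O(h)$, however many values there are. This removes the $\log\log h$ factor from the posted-price bound of~\cite{BH}.

\subsection{Step Demand Curves and Linear Contracts}

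Let $D_1,\dots,D_T:[0,1]\to[0,1]$ be any fixed non-increasing, left-continuous step functions whose jumps lie in a common unknown set of $K$ points. Suppose that choosing $p$ in round $t$ has expected reward $pD_t(p)$ and reveals a random variable in $[0,1]$ with conditional mean $D_t(p)$. This is a nonstochastic counterpart of the model in~\cite{BCMG}.

\begin{corollary}\label{cor:step}
In this model there is a policy, not depending on $K$ or $T$, whose regret against the best fixed $p$ is at most $C\sqrt{(K+1)T}$.
\end{corollary}

\begin{proof}
Run MTT and report a sale with probability equal to the observation. MTT posts only positive prices. Its prices therefore have the same law as against independent valuations with $\Pr[V_t\ge p]=D_t(p)$ for $p\in(0,1]$. Each such valuation is $0$, $1$ or a jump point, so the sequence is $(K+1,0,0)$-clustered. Apply Theorem~\ref{thm:main} conditionally on the valuations, and use $\OPT\le T$ and $\E[\OPT]\ge\max_p\sum_tpD_t(p)$.
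\end{proof}

In a linear contract, a principal keeps a share $p$ of a random reward in $[0,1]$ and gives the rest to an agent. The agent chooses among $n$ costly actions to maximize expected utility, breaking ties toward the larger expected reward. The expected reward is then a function $D(p)$ of the above form with at most $n-1$ jumps. For agents of $m$ unknown types arriving in an arbitrary order, Corollary~\ref{cor:step} gives regret $O(\sqrt{mnT})$.

\section{Conclusion}

We determined the minimax regret of nonstochastic pricing with $K\ge2$ unknown valuations up to an absolute constant, answering the question of~\cite{CCP}. One policy attains it for all $K$ and $T$, with a bound that scales with the optimal revenue. Its main device is a local markup test, which recovers the cost of refining the prices wherever that refinement was unnecessary. The guarantees hold in expectation, for sequences fixed in advance. We leave open the sharp regret against buyers who react to past prices, and the optimal dependence on the outliers.

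\begin{thebibliography}{99}
\bibitem{AB} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.
\bibitem{BCMG} F. Bacchiocchi, M. Castiglioni, A. Marchesi and N. Gatti. Regret minimization for piecewise linear rewards: contracts, auctions, and beyond. \emph{EC}, 2025.
\bibitem{BH} A. Blum and J. Hartline. Near-optimal online auctions. \emph{SODA}, 2005.
\bibitem{BKRW} A. Blum, V. Kumar, A. Rudra and F. Wu. Online learning in online auctions. \emph{Theoretical Computer Science}, 324, 2004.
\bibitem{BDHN} S. Bubeck, N. Devanur, Z. Huang and R. Niazadeh. Multi-scale online learning: theory and applications to online auctions and pricing. \emph{Journal of Machine Learning Research}, 20, 2019.
\bibitem{CCP} N. Cesa-Bianchi, T. Cesari and V. Perchet. Dynamic pricing with finitely many unknown valuations. \emph{ALT}, 2019. arXiv:1807.03288.
\bibitem{FRPU} U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. \emph{SIAM Journal on Computing}, 23, 1994.
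\bibitem{FLLST} D. Foster, Z. Li, T. Lykouris, K. Sridharan and \'E. Tardos. Learning in games: robustness of fast convergence. \emph{NeurIPS}, 2016.
\bibitem{KSCM} K. Kalupahana, F. E. Stradi, M. Castiglioni and A. Marchesi. Toward optimal regret in robust pricing: decoupling corruption and time. arXiv:2605.08290, 2026.
\bibitem{KL} R. Kleinberg and T. Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. \emph{FOCS}, 2003.
\bibitem{KSU} R. Kleinberg, A. Slivkins and E. Upfal. Multi-armed bandits in metric spaces. \emph{STOC}, 2008.
\bibitem{PS} C. Podimata and A. Slivkins. Adaptive discretization for adversarial Lipschitz bandits. \emph{COLT}, 2021.
\bibitem{VSZ} S. Vakili, S. Salgia and Q. Zhao. Stochastic gradient descent on a tree: an adaptive and robust approach to stochastic convex optimization. arXiv:1901.05947, 2019.
\end{thebibliography}

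\section*{Appendix A}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Define
\[
\phi_I(G)=16\,w_I\log\Bigl(1+\frac{\tau2^{-l_I}}{G}\Bigr),\qquad
\Phi=\min_{\lambda>\max_IS_I}\Bigl\{\lambda+\sum_{I\text{ active}}\phi_I(\lambda-S_I)\Bigr\}.
\]
Each $\phi_I$ is positive, decreasing and convex on $(0,\infty)$, and $-\phi_I'(G_I)$ is the expression in~\eqref{eq:q}. The minimizer is therefore the $\lambda$ used by the policy, and $\Phi\ge\lambda>\max_IS_I$.

A node has one ancestor at each smaller depth, and the counters $W_l$ never decrease. So the amounts subtracted from its score and its ancestors' scores in Step~5 total at most $W$. At all times, every active node thus satisfies
\begin{equation}\label{eq:range}
-W\le S_I\le\Phi,\qquad G_I\le\Phi+W.
\end{equation}

\emph{Initial value.} The roots have total weight $1$. Taking $\lambda=4\sqrt\tau$ and using $\log(1+x)\le x$ gives $\Phi\le\lambda+16\tau/\lambda=8\sqrt\tau$.

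\emph{Effect of a split.} Suppose that $I$, at depth $l$, is split after $e$ epochs. Evaluate the new objective at the $\lambda$ that was optimal just before the split. Each child has weight $2w_I$ and gap at least $W_l$. Dropping the positive term of $I$ and using~\eqref{eq:split}, we see that $\Phi$ increases by at most
\[
2\cdot32\,w_I\log\Bigl(1+\frac{\tau2^{-l-1}}{W_l}\Bigr)\le64\,e\,w_I.
\]
Here $ew_I$ is the weight of the completed epochs of $I$. So the splits up to any time together add at most $64W$.

\emph{Effect of a recorded sale.} Consider Step~4 at a node whose gap satisfies $G\le\tau$. Drop the subscript $I$, and put $\rho=2^{-l}$ and $\Delta=2b/q$. By~\eqref{eq:node} and~\eqref{eq:q},
\begin{equation}\label{eq:stable}
\frac{\Delta}{G}=\frac{2b\,(G+\tau\rho)}{16\,s\,\tau}\le\frac14\Bigl(\frac G\tau+\rho\Bigr)\le\frac12.
\end{equation}
The old $\lambda$ therefore remains feasible, and $\Phi$ increases by at most
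\begin{align*}
\phi(G-\Delta)-\phi(G)
&=16\,w\log\Bigl(1+\frac{\tau\rho\,\Delta}{(G-\Delta)(G+\tau\rho)}\Bigr)\\
&\le\frac{16\,s\,\tau\,\Delta}{(G-\Delta)(G+\tau\rho)}
=\frac{q\Delta}{1-\Delta/G}=\frac{2b}{1-\Delta/G}.
\end{align*}
We need two bounds on this quantity. The first is $4b\le8s$. For the second, the inequality $1/(1-z)\le1+2z$ on $[0,\frac12]$ and~\eqref{eq:stable} bound it by $2b+b\rho+bG/\tau$. Now $2b+b\rho\le2a+4s\rho$, and
\[
\frac{bG}{\tau}=\frac{q\Delta G}{2\tau}=\frac{8s\Delta}{G+\tau\rho}\le\frac{8w\Delta}{\tau}.
\]
So the increase is also at most
\begin{equation}\label{eq:fine}
2a+4s\rho+8w\Delta/\tau.
\end{equation}

\emph{The condition $G\le\tau$ always holds.} We use induction over the updates. If the condition held at all earlier recorded sales, the first bound gives $\Phi\le8\sqrt\tau+8P+64W$. By~\eqref{eq:count} and $B\ge1$,
\begin{equation}\label{eq:bounded}
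\Phi+W\le160\sqrt B+146B\le\tau.
\end{equation}
By~\eqref{eq:range}, the condition then holds at the next recorded sale. Hence~\eqref{eq:bounded} holds throughout the phase.

\emph{Summation.} We sum~\eqref{eq:fine} over the recorded sales. An epoch has at most $4^l$ of them, so its terms $4s\rho$ total at most $4w$. Over all epochs they total at most $4X$.

By~\eqref{eq:range} and~\eqref{eq:bounded}, the increments $\Delta$ of a single node total at most $\tau$. Its terms $8w\Delta/\tau$ thus total at most $8w$. Every node that becomes active starts an epoch, so over all nodes these terms total at most $8X$. At the end of the phase,
\[
\Phi\le8\sqrt\tau+\sum_t2a_{I_t}\chi_t+12X+64W.
\]
The final active node containing $p$ has score at least $\sum_t\hat r_t(p)-W$ and at most $\Phi$. Since $W\le X$, the lemma follows.
\end{proof}

\section*{Appendix B}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
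A far node satisfies $a+700\cdot2^{-l}<1$. Since $s\le1$, it follows that
\begin{equation}\label{eq:far}
2^l>700,\qquad a^+-a=700\,s\,2^{-l},\qquad [a,a^+]\cap\V=\emptyset.
\end{equation}

\emph{Proof of~\eqref{eq:gain}.} Put $d_t=p_tY_t(p_t)-2a_{I_t}\chi_t$. If the test of $I_t$ has stopped before round $t$, then $d_t$ equals $-a_{I_t}Y_t(a_{I_t})$ on heads and $a_{I_t}Y_t(a_{I_t})$ on tails. Such rounds contribute zero in expectation.

Now take any started epoch. Among the rounds in which its node is drawn with its test running, let $H$ and $U$ count the sales on heads and on tails. The stopping rule ensures that $H-U\le4\cdot2^l$. Since $a\le2s$, the sum of $d_t$ over these rounds is
\[
a^+U-aH=(a^+-a)U-a(H-U)\ge(a^+-a)U-8w.
\]
The term $(a^+-a)U$ is always nonnegative. If the epoch is counted in $\Wp$, then $H=4^l$, and~\eqref{eq:far} gives
\[
(a^+-a)U\ge700\,s\,2^{-l}\,(4^l-4\cdot2^l)=700\,w\,(1-4\cdot2^{-l})\ge696\,w.
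\]
Summing over the started epochs and taking expectations proves~\eqref{eq:gain}.

\emph{Proof of~\eqref{eq:alarm}.} Fix a far node and an index $e$, and condition on the history up to the start of its $e$-th epoch, if that epoch starts. Call a round of the epoch \emph{fair} if the node is drawn, its test is running, and $V_t\ge a^+$. Whether a round is fair is determined before the coin is tossed. In a fair round a sale occurs at either price, so the statistic moves by $+1$ or $-1$ with equal probability.

Let $n'$ be the number of fair rounds so far and $Z'$ the sum of their increments. Put $\eta=\frac32\,2^{-l}$. Since $\cosh\eta\le\exp(\eta^2/2)$, the process $\exp(\eta Z'-\eta^2n'/2)$ is a nonnegative supermartingale starting at $1$. Call the epoch \emph{unlucky} if this process ever reaches $\exp(9/4)$. By Ville's maximal inequality, this has probability at most $\exp(-9/4)<1/8$. Summing over all far nodes and all $e$, the expected total weight of the unlucky epochs is at most $\E[X]/8$.

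Suppose that the test of this epoch stops. Every increment outside the fair rounds comes from a round with $a\le V_t<a^+$. There are two cases.
\begin{itemize}
\item There are fewer than $2^l$ such increments. Then $Z'\ge3\cdot2^l$ when the test stops. The positive increments of $Z'$ are recorded sales, so there are at most $4^l$ of them, and there are fewer negative ones. Hence $n'\le2\cdot4^l$ and $\eta Z'-\eta^2n'/2\ge\frac92-\frac94=\frac94$. The epoch is unlucky.
\item There are at least $2^l$ such increments. By~\eqref{eq:far}, each comes from a valuation outside $\V$, and that valuation is at least $a\ge s$. These rounds contribute at least $s2^l=w$ to $M_B$.
\end{itemize}
Each round changes the statistic of at most one epoch, so the epochs in the second case have total weight at most $M_B$. This proves~\eqref{eq:alarm}.
\end{proof}

\section*{Appendix C}

\begin{proof}[Proof of Lemma~\ref{lem:near}]
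Let $A=702(N+1)$ and $r=\max\{\epsilon,\sqrt{A/\tau}\}$. For a depth $l$, write $\rho=2^{-l}$.

\emph{Depths with $\rho<r$.} By~\eqref{eq:count}, $W_l\le2B\rho$. Together these depths contribute at most
\begin{equation}\label{eq:deep}
4rB\le4\epsilon B+4B\sqrt{A/\tau}\le4\epsilon B+\sqrt{A\tau}.
\end{equation}

\emph{Depths with $\rho\ge r$.} The set $\V\cup\{1\}$ is a union of $N+1$ intervals of length at most $\epsilon\le\rho$. Extend each of them by $700\rho$ to the left and by $\rho$ to the right. Every near node at depth $l$ lies in one of the extended intervals, whose lengths total at most $A\rho$. The nodes at depth $l$ are disjoint and have lengths $s_I\rho$. Hence the scales of the near nodes at this depth total at most $A$, and
\begin{equation}\label{eq:nearweight}
\sum_{I\text{ near},\ l_I=l}w_I\le2^lA.
\end{equation}

Call a completed epoch at depth $l$ \emph{early} if $W_l\le2^lA$ just after its weight is added, and \emph{late} otherwise. The early epochs have total weight at most $2^lA$. When a late epoch is completed, the right side of~\eqref{eq:split} is at most $L=\log(1+u^2)$, where $u=\rho\sqrt{\tau/A}\ge1$. A node is therefore split no later than its $\lceil L\rceil$-th late epoch. By~\eqref{eq:nearweight}, depth $l$ contributes to $\Wn$ at most
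\[
2^lA\,(2+L)=\sqrt{A\tau}\;\frac{2+\log(1+u^2)}{u}.
\]
The last fraction is decreasing in $u$, and the values of $u$ at successive depths differ by a factor of $2$. The sum over these depths is thus at most
\[
\sqrt{A\tau}\,\sum_{i\ge0}\frac{2+(2i+1)\log2}{2^i}=(4+6\log2)\sqrt{A\tau}\le9\sqrt{A\tau}.
\]
Adding~\eqref{eq:deep} and using $A\tau\le1404\cdot400\,NB\le750^2NB$ completes the proof.
\end{proof}

\section*{Appendix D}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\OPT<1$, then $R(T)\le\OPT\le\min\{\sqrt{\OPT},\OPT^{2/3}\}$. If $\E[\Rev]>\OPT$, the regret is negative. All claims hold in these cases, so assume that $\OPT\ge1$ and $\E[\Rev]\le\OPT$. Let $p^*\in(0,1]$ attain $\OPT$.

\emph{One phase.} Whether round $t$ belongs to a given phase is determined before that round. So~\eqref{eq:optimism}, Lemma~\ref{lem:score} and~\eqref{eq:gain} give, conditionally on the history before the phase,
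\begin{equation}\label{eq:phase}
\E\Bigl[\sum_t\bigl(p^*Y_t(p^*)-p_tY_t(p_t)\bigr)\Bigr]\le8\sqrt\tau+85\,\E[X]-696\,\E[\Wp].
\end{equation}
By~\eqref{eq:count}, \eqref{eq:parts} and~\eqref{eq:alarm},
\[
\E[X]\le1+4\,\E[\Wn+\Wp+M_B]+\tfrac12\,\E[X].
\]
Since $X\le1+8B$ is bounded,\[
\E[X]\le2+8\,\E[\Wn+\Wp+M_B].
\]
Substitute this into~\eqref{eq:phase}. The coefficient of $\E[\Wp]$ becomes $680-696<0$, so that term can be dropped. By Lemma~\ref{lem:near}, the expected regret of the phase is at most
\begin{align*}
&160\sqrt B+170+680\bigl(7500\sqrt{NB}+4\epsilon B+\E[M_B]\bigr)\\
&\qquad\le6\cdot10^6\sqrt{NB}+2720\,\epsilon B+680\,\E[M_B].
\end{align*}

\emph{All phases.} A recorded sale adds $s_I$ to the volume and earns $a_I\ge s_I$. A completed phase therefore earns at least its budget. So the last phase that starts by round $T$ has budget at most $1+4\,\Rev$. Over the phases that start,
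\[
\sum\sqrt B\le2\sqrt{1+4\,\Rev},\qquad
\sum B\le\tfrac43\,(1+4\,\Rev),\qquad
\sum M_B\le M.
\]
Sum the bounds of these phases and take expectations. Jensen's inequality and $\E[1+4\,\Rev]\le5\,\OPT$ give
\[
R(T)\le12\sqrt5\cdot10^6\sqrt{N\,\OPT}+2\cdot10^4\,\epsilon\,\OPT+680\,M.
\]
This is the main claim, with $C=3\cdot10^7$.

The first special case is $(N,\epsilon,M)=(K,0,0)$. For the second, take $N=\lceil\OPT^{1/3}\rceil\le2\,\OPT^{1/3}$, $\epsilon=1/N$ and $M=0$.
\end{proof}

\section*{Appendix E}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}]
Let $m=\min\{K-1,\lfloor T^{1/3}\rfloor\}\ge1$ and $\gamma=\frac1{16}\sqrt{m/T}\le\frac1{16m}$. Put $v_0=\frac12$ and $v_i=\frac34+\frac{i}{4m}$ for $1\le i\le m$. Let $Q_0$ be the law on $\{v_0,\dots,v_m\}$ with
\[
Q_0(V\ge v_i)=\bigl(\tfrac12-\gamma\bigr)/v_i,\qquad1\le i\le m.
\]
For $1\le j\le m$, let $Q_j$ have the same tail probabilities, except that $Q_j(V\ge v_j)=(\frac12+\gamma)/v_j\in[\frac12,\frac34]$. These tails are non-increasing, because $\gamma(v_j+v_{j-1})\le\frac12(v_j-v_{j-1})$.

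Fix a policy, and write $\E_j$ for expectation when the valuations are i.i.d.\ from $Q_j$. Let $n_j$ be the number of posted prices in $(v_{j-1},v_j]$, and choose $j\ge1$ with $\E_0[n_j]\le T/m$. Only prices in this interval have different sale probabilities under $Q_0$ and $Q_j$. The relative entropy between Bernoulli laws with means $x$ and $y$ is at most $(x-y)^2/(y(1-y))$, which here is at most $(8\gamma/3)^2\cdot\frac{16}{3}\le38\gamma^2$. By the chain rule, the two laws of the interaction have relative entropy at most $38\gamma^2T/m=38/256$. By Pinsker's inequality, their total variation distance is at most $1/3$.

Under $Q_0$, a price in $(v_{j-1},v_j]$ earns in expectation at least $\gamma$ less than $v_0$, which is optimal. Under $Q_j$, a price outside this interval earns at least $\gamma$ less than $v_j$, which is optimal. The two expected regrets therefore sum to at least
\[
\gamma\bigl(\E_0[n_j]+T-\E_j[n_j]\bigr)\ge\tfrac23\,\gamma T.
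\]
Hence some sequence with values in $\{v_0,\dots,v_m\}$ has regret at least $\gamma T/3=\sqrt{mT}/48$. Since $m\ge\frac12\min\{K,T^{1/3}\}$, this is at least $\frac1{70}\min\{\sqrt{KT},T^{2/3}\}$.
\end{proof}

\end{document}
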